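\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amssymb,mathtools,amsthm,mathrsfs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ms}[1]{\mathscr{#1}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Yb}{\overline{Y}{}'}
\newcommand{\Cfb}{C^{\mathrm{fb}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}
\title{Approximately Symmetric Poset-Markov Channels:\\ A Short Proof of the Single-Letter Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atay, Levin, Chandrasekaran, and Kostina gave a single-letter upper bound on the feedback capacity of stationary finite-alphabet poset-Markov channels on induced subgraphs of acyclic Cayley graphs. The bound applies when the boundary is negligible relative to the number of channel uses, and it equals the limit of a sequence of local convex relaxations. We give a short, self-contained proof of both assertions. Each constraint of the relaxation is indexed by a node shared by the two distributions it compares. All the single-letter constraints then follow from a single one-line inequality. The proof needs no multi-letter capacity formula, no perturbed optimization problems, and no positivity of the channel. Without change, it also gives a refined bound that is strictly smaller for some channels.
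\end{abstract}

\section{Introduction}

The capacity of a channel with memory is usually known only as a limit of ever larger optimization problems, which makes bounds of fixed size valuable. Atay, Levin, Chandrasekaran, and Kostina~\cite{ALCK} obtained such a bound for \emph{poset-Markov channels}. The uses of such a channel are the nodes of a directed acyclic graph (DAG), and the output at a node depends on the input there and on the outputs at its parents. Their main result~\cite[Thm.~III.7]{ALCK} says that, under approximate symmetry, a sequence of convex relaxations of the feedback capacity converges to a single-letter program. This paper gives a simpler proof of that theorem.

Our notation mostly follows~\cite{ALCK}. We write $[d]=\{1,\ldots,d\}$, take logarithms to base $2$, and let $h$ be the binary entropy function. Inequalities between vectors are entrywise, and a scalar added to a vector is added to each entry.

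\subsection{Background}

The only earlier proof we know of is in~\cite[Apps.~E and~F]{ALCK}. It begins with the directed-information formula for feedback capacity~\cite{Massey,TM}, relaxes that formula to a program with one local distribution per node, and averages the local distributions. Most of the work is in showing that the average is nearly feasible for the single-letter program. Constraints between a node and its parent are handled by one decomposition of the index set. Constraints between siblings are handled by a second decomposition, together with a count of the nodes that a two-step translation moves out of the index set. The proof ends by passing to the limit in a nested family of perturbed programs.

\subsection{Contributions}

We keep the averaging and the use of concavity, and replace the other steps.
\begin{enumerate}
\item \textbf{One inequality for all constraints.} We regard a node as its own $0$th parent, so that every constraint compares two children of a common parent. We then sum over that parent. Away from the boundary the two sums agree term by term (Lemma~\ref{lem:key}). The case distinction, both decompositions, and the two-step count disappear.
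\item \textbf{No perturbed programs.} Every limit point of the averages is exactly feasible, so we need no statement about the continuity of optimal values.
\item \textbf{No capacity formula.} The relaxation bounds the size of a code directly, by Fano's inequality (Proposition~\ref{prop:fano}). The coding theorem of~\cite{TM} and its regularity conditions are not needed.
\end{enumerate}
The complete proof is in Appendices~\ref{app:fano}--\ref{app:main}. It uses only compactness of the simplex and elementary facts about entropy~\cite[Ch.~2]{CT}. It includes the easy lower bound on the relaxations, which the equality in the theorem requires and which~\cite{ALCK} leaves implicit.

Since the proof treats all constraints alike, further constraints can be added at no cost (Corollary~\ref{cor:all}). For one binary channel, this lowers the bound from more than $0.91$ bits to less than $0.09$ bits.

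We measure the boundary against the number of channel uses, as the proof in~\cite{ALCK} does. The definition in~\cite{ALCK} measures it against the number of all nodes. The two conditions can differ only when almost all nodes are initial along a subsequence, and Section~\ref{sec:norm} shows that the bound can be false in that case.

\subsection{Related Work}

\paragraph*{Channels with output memory}
The one-dimensional case is the Noisy Output is the STate (NOST) channel. Its feedback capacity was found, under connectivity assumptions, by Chen and Berger~\cite{CB} and by Shemuel, Sabag, and Permuter~\cite{SSP}. Averaging local distributions and applying concavity is the idea of~\cite[Lemma~4]{SSP}, which~\cite{ALCK} extends to DAGs. Our use of Fano's inequality is the standard one for converses with feedback.

\paragraph*{Local relaxations on lattices}
Concave programs over locally consistent marginals were used by Tal and Roth~\cite{TR} for two-dimensional constrained systems, and by Poulin and Hastings~\cite{PH} for free energies. The constraints of Corollary~\ref{cor:all} are the known condition of local translation invariance~\cite{GKLS}, imposed on a node together with its parents.

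\paragraph*{Other areas}
Obtaining an invariant object as a limit point of averages over sets with small boundary goes back to Krylov and Bogolyubov~\cite{KB} and F{\o}lner~\cite{Folner}; see~\cite{Orbanz} for its use in optimization. Our summation over parents is an elementary double count, in the spirit of the mass-transport principle~\cite{AL}.

\paragraph*{Organization}
Section~\ref{sec:nost} illustrates the idea on the NOST channel. Section~\ref{sec:general} states the general results. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} concludes. The proof of the theorem depends on neither Section~\ref{sec:nost} nor Section~\ref{sec:examples}.

\section{NOST Channel}\label{sec:nost}

In the NOST channel, $Y_t$ is drawn from $Q(\cdot\mid X_t,Y_{t-1})$. Let $P_t$ be the law of $(X_t,Y_{t-1})$, and let $P_t^{(0)}$ and $P_t^{(1)}$ be the laws that it induces on the current and the previous output. Each node $t\in[n-1]$ is described twice, by $P_t$ and by $P_{t+1}$, and the two descriptions agree. Hence
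\begin{equation}\label{eq:nost}
\sum_{t=1}^n P_t^{(0)}-1\ \le\ \sum_{t=1}^{n-1}P_t^{(0)}\ =\ \sum_{t=1}^{n-1}P_{t+1}^{(1)}\ \le\ \sum_{t=1}^nP_t^{(1)} .
\end{equation}
Dividing by $n$, we see that every limit point $P$ of the averages $\frac1n\sum_tP_t$ satisfies $P^{(0)}\le P^{(1)}$. Both sides are probability vectors, so they are equal. This is the stationarity constraint $P_Y=P_{Y'}$ of~\cite{SSP}.

On a general DAG there are also constraints between siblings, which may share several parents. It turns out that~\eqref{eq:nost} covers these too, as long as the index $t$ of the middle sums is read as \emph{the shared node}.

\section{General Framework}\label{sec:general}

We recall the model of~\cite{ALCK}, write its two optimization problems in a common notation, and state the results.

\subsection{Approximately Symmetric Poset-Markov Channels}

Let $\ms G$ be a group with distinct generators $s_1,\ldots,s_d$, $d\ge1$, whose Cayley graph, with edges $w\to s_iw$, is acyclic.\footnote{For edges $w\to ws_i$, pass to the opposite group.} The parents of $v$ form the tuple $\pa(v)=(s_1^{-1}v,\ldots,s_d^{-1}v)$.

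\begin{definition}[Approximately symmetric channel~\cite{ALCK}]\label{def:channel}
An \emph{approximately symmetric poset-Markov channel} consists of the following.
\begin{enumerate}
\item \textbf{(Graph)} An induced subgraph of the Cayley graph, whose node set $\ms V$ is partitioned into \emph{initial nodes} $\ms I$ and \emph{communication nodes} $\ms C$. All $d$ parents of a communication node lie in $\ms V$, and no edge goes from $\ms C$ to $\ms I$. We write $u\prec v$ if this subgraph has a directed path from $u$ to $v\ne u$.
\item \textbf{(Small boundary)} Finite sets $\mc V_1\subset\mc V_2\subset\cdots$ with union $\ms V$, each closed under taking predecessors. Let $\mc C_n=\mc V_n\cap\ms C$, which we may assume nonempty. Let $\mc B_n$ be the set of nodes with in-degree or out-degree below $d$ in the subgraph induced by $\mc V_n$. We require
\begin{equation}\label{eq:boundary}
|\mc B_n|/|\mc C_n|\to0 .
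\end{equation}
\item \textbf{(Channel law)} Finite alphabets $\mc X,\mc Y$, a kernel $Q$ from $\mc X\times\mc Y^d$ to $\mc Y$, and an arbitrary joint law for the initial outputs $(Y_v)_{v\in\ms I}$.
\end{enumerate}
\end{definition}

In~\cite{ALCK} the graph is also connected and $Q$ is strictly positive; we need neither assumption. Condition~\eqref{eq:boundary} is written as $|\mc B_n|/|\mc V_n|\to0$ in~\cite[Def.~III.5]{ALCK}, and the two ratios are identified in~\cite[App.~F]{ALCK}. The two conditions are equivalent if $\liminf_n|\mc C_n|/|\mc V_n|>0$. They are also equivalent if every initial node has fewer than $d$ parents in $\ms V$, since then $|\mc C_n|\ge|\mc V_n|-|\mc B_n|$. This is the case for the NOST and 2D NOST channels of~\cite{ALCK}.

In an \emph{$(n,M,\epsilon)$-code}, the message $W$ is uniform on $[M]$ and independent of the initial outputs. The nodes of $\mc C_n$ are used in an order compatible with $\prec$. The input $X_v$ is a function of $W$ and $(Y_u)_{u\prec v}$. Given $W$, the initial outputs, and all earlier outputs, $Y_v$ has law $Q(\cdot\mid X_v,Y_{\pa(v)})$. The decoder recovers $W$ from $Y_{\mc C_n}$ with error probability at most $\epsilon$. If $M^*(n,\epsilon)$ is the largest $M$ for which such a code exists, the feedback capacity is
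\begin{equation}
\Cfb=\lim_{\epsilon\to0}\,\liminf_{n\to\infty}\frac{\log M^*(n,\epsilon)}{|\mc C_n|}.
\end{equation}

\subsection{The Local Relaxation}

Let $\Delta$ be the simplex of distributions on $\mc X\times\mc Y^d$. Given $P\in\Delta$, draw $(X,\Yb)\sim P$, where $\Yb=(Y'_1,\ldots,Y'_d)$, and then $Y\sim Q(\cdot\mid X,\Yb)$. Put
\begin{equation}
J(P)=I(X;Y\mid\Yb).
\end{equation}
To make each node its own $0$th parent, let $s_0$ be the identity of $\ms G$ and let $Y'_0=Y$. For a nonempty tuple $\mc S=(i_1,\ldots,i_k)$ of distinct elements of $\{0,\ldots,d\}$, define
\begin{equation}
\pa_{\mc S}(v)=(s_{i_1}^{-1}v,\ldots,s_{i_k}^{-1}v),\qquad
P^{\mc S}=\text{law of }(Y'_{i_1},\ldots,Y'_{i_k}).
\end{equation}
The function $J$ is continuous on $\Delta$, and $P\mapsto P^{\mc S}$ is linear.

\begin{definition}[Overlaps]
A pair $(\mc S,\mc T)$ is an \emph{overlap} if $\pa_{\mc S}(u)=\pa_{\mc T}(v)$ for some $u,v\in\ms G$. As in~\cite[Def.~III.6]{ALCK}, we write $\mc S\sim\mc T$ if, moreover, neither tuple contains $0$ and $u,v$ can be chosen in $\ms C$. Let $\mc R$ consist of the pairs $((0),(i))$, $i\in[d]$, and the pairs with $\mc S\sim\mc T$.
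\end{definition}

Every member of $\mc R$ is an overlap: for $((0),(i))$, take $u=s_0$ and $v=s_i$. The $n$th relaxation is
\begin{equation}\label{eq:Un}
\begin{aligned}
U_n=\max_{\{P_v\}\in\Delta^{\mc C_n}}\ &\frac1{|\mc C_n|}\sum_{v\in\mc C_n}J(P_v)\\
\text{s.t.}\quad&P_u^{\mc S}=P_v^{\mc T}\quad\text{for all }(\mc S,\mc T)\in\mc R\text{ and }u,v\in\mc C_n\text{ with }\pa_{\mc S}(u)=\pa_{\mc T}(v).
\end{aligned}
\end{equation}
This is the program displayed in~\cite[Prop.~III.3]{ALCK}. The pairs $((0),(i))$ say that the law which the channel produces for $Y_u$ is the law assigned to $Y_u$ by each child of $u$. The pairs $\mc S\sim\mc T$ say that any two local distributions agree on their common parents.

\begin{proposition}[Codes and the relaxation]\label{prop:fano}
Program~\eqref{eq:Un} is feasible, and every $(n,M,\epsilon)$-code satisfies
\begin{equation}\label{eq:fano}
(1-\epsilon)\log M\le1+|\mc C_n|\,U_n .
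\end{equation}
\end{proposition}

\begin{proof}[Proof sketch]
The local marginals of a code are feasible, and Fano's inequality bounds the size of the code by their objective value. See Appendix~\ref{app:fano} for the complete argument.
\end{proof}

\subsection{Single-Letterization}

The next lemma is the general form of~\eqref{eq:nost}. It is the only place where the group structure is used.

\begin{lemma}[Summing over the shared parent]\label{lem:key}
If $\{P_v\}$ is feasible for~\eqref{eq:Un} and $\overline P=\frac1{|\mc C_n|}\sum_{v\in\mc C_n}P_v$, then
\begin{equation}
\overline P^{\mc S}\le\overline P^{\mc T}+|\mc B_n|/|\mc C_n|\qquad\text{for all }(\mc S,\mc T)\in\mc R .
\end{equation}
\end{lemma}

\begin{proof}[Proof sketch]
If $\mc S$ begins with $i$ and $\mc T$ with $j$, then each $w\in\mc C_n\setminus\mc B_n$ supplies the constraint $P_{s_iw}^{\mc S}=P_{s_jw}^{\mc T}$. Sum over $w$. See Appendix~\ref{app:key}.
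\end{proof}

\begin{theorem}[Single-letter upper bound {\cite[Thm.~III.7]{ALCK}}]\label{thm:main}
For every channel as in Definition~\ref{def:channel}, the limit $\Cfb_{\mathrm{u.b.}}=\lim_nU_n$ exists, and $\Cfb\le\Cfb_{\mathrm{u.b.}}=C^*$, where
\begin{equation}\label{eq:single}
C^*=\max_{P\in\Delta}\ I(X;Y\mid\Yb)\quad\textup{s.t.}\quad P^{\mc S}=P^{\mc T}\ \ \forall(\mc S,\mc T)\in\mc R .
\end{equation}
Written out, the constraints are $P_Y=P_{Y'_i}$ for all $i\in[d]$ and $P_{Y'_{\mc S}}=P_{Y'_{\mc T}}$ for all $\mc S\sim\mc T$.
\end{theorem}

\begin{proof}[Proof sketch]
Averaging does not decrease the objective, and by Lemma~\ref{lem:key} the limit points of the averages are feasible for~\eqref{eq:single}. Conversely, a solution of~\eqref{eq:single} can be placed at every node. See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[Arbitrary overlaps]\label{cor:all}
The conclusion $\Cfb\le\lim_nU_n=C^*$ remains true if $\mc R$ is replaced, in both~\eqref{eq:Un} and~\eqref{eq:single}, by any set of overlaps. In particular, $\Cfb\le C^{**}\le C^*$, where $C^{**}$ is the value of~\eqref{eq:single} with all overlaps imposed.
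\end{corollary}

\begin{proof}
The appendices use nothing about $\mc R$ except that its members are overlaps.
\end{proof}

\section{Examples}\label{sec:examples}

In both examples $d=2$, the alphabets are binary, and $Y$ is obtained by flipping a bit $Z=Z(X,Y'_1,Y'_2)$ with probability $\delta=0.01$. Thus $Q$ is strictly positive and $h(\delta)<0.09$. By data processing, $J(P)\le H(Z\mid\Yb)\le H(Z\oplus Y'_2)$, so
\begin{equation}\label{eq:small}
\PP[Z\ne Y'_2]\le\delta\quad\Longrightarrow\quad J(P)\le h(\delta).
\end{equation}

\subsection{Majority Vote with Two-Step Memory}

Here $C^{**}<C^*$. Take $\ms G=\ZZ$, $s_1=1$, $s_2=2$, $\mc V_n=\{-1,\ldots,n\}$, $\ms I=\{-1,0\}$, and $Z=\mathrm{maj}\{X,Y'_1,Y'_2\}$. This is the majority rule that~\cite{ALCK} studies on the square grid, placed on a different graph.

Since $((1,2),(2,1))$ is not an overlap, the constraints in $\mc R$ say only that $Y,Y'_1,Y'_2$ have the same law. They hold if $(Y'_1,Y'_2)$ is uniform on $\{(0,1),(1,0)\}$ and $X$ is an independent uniform bit. Then $Z=X$, and $J$ takes its largest possible value. Hence $C^*=1-h(\delta)>0.91$.

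The pair $((0,1),(1,2))$ is an overlap outside $\mc R$, and it forces $\PP[Y\ne Y'_1]=\PP[Y'_1\ne Y'_2]$. Because $Z\in\{Y'_1,Y'_2\}$, we have $\PP[Y'_1\ne Y'_2]=\PP[Z\ne Y'_1]+\PP[Z\ne Y'_2]$. Therefore
\[
\PP[Z\ne Y'_2]=\PP[Y\ne Y'_1]-\PP[Z\ne Y'_1]\le\delta ,
\]
and~\eqref{eq:small} gives $C^{**}<0.09$.

\subsection{Normalization of the Boundary}\label{sec:norm}

Here we show that $|\mc B_n|/|\mc V_n|\to0$ alone cannot replace~\eqref{eq:boundary}. Take $\ms G=\ZZ^2$, $s_1=(1,0)$, $s_2=(0,1)$, and
\[
\ms V=\{(a,b)\in\ZZ_{\ge0}^2: b\ge a\text{ or }b\le1\},\qquad
\ms C=\{(a,1):a\ge3\},\qquad
\mc V_n=\ms V\cap[0,n+2]^2 .
\]
This is a wedge of initial nodes with a thin strip attached. The graph is connected and meets every requirement of Definition~\ref{def:channel} other than~\eqref{eq:boundary}. Also $|\mc B_n|=O(n)$ and $|\mc V_n|\ge n^2/2$, so $|\mc B_n|/|\mc V_n|\to0$.

Let all initial outputs equal $1$, and let $Z=X\wedge Y'_2$. The second parent of each communication node is initial, so the channel is a memoryless binary symmetric channel and $\Cfb=1-h(\delta)>0.91$. In~\eqref{eq:single}, however, $Z\le Y'_2$ and $P_Y=P_{Y'_2}$ give
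\[
\PP[Z\ne Y'_2]=\PP[Y=1]-\PP[Z=1]\le\delta .
\]
By~\eqref{eq:small}, $C^*<0.09<\Cfb$.

\section{Conclusion and Future Directions}\label{sec:conclusion}

Once each constraint is indexed by a shared parent, the single-letter bound for approximately symmetric poset-Markov channels follows from Fano's inequality, concavity, and one double count. The same argument accepts every overlap constraint. It would be interesting to know for which graphs and channels the resulting bound $C^{**}$ equals the feedback capacity.

\appendices

\section{Proof of Proposition~\ref{prop:fano}}\label{app:fano}

Fix a code, and let $P_v$ be the law of $(X_v,Y_{\pa(v)})$. Then $P_v^{\mc S}$ is the law of the outputs at the nodes $\pa_{\mc S}(v)$, so $\{P_v\}$ is feasible for~\eqref{eq:Un}. A code with $M=1$ always exists, so the compact feasible set is nonempty and $U_n$ is attained.

Let $Y^{<v}$ consist of the outputs at the initial nodes of $\mc V_n$ and at the nodes used before $v$. It contains $Y_{\pa(v)}$, and the channel law gives $H(Y_v\mid W,Y^{<v})=H(Y_v\mid X_v,Y_{\pa(v)})$. Since $W$ is independent of the initial outputs, Fano's inequality and the chain rule yield
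\begin{align*}
(1-\epsilon)\log M-1\le I(W;Y_{\mc V_n})
&=\sum_{v\in\mc C_n}\big[H(Y_v\mid Y^{<v})-H(Y_v\mid W,Y^{<v})\big]\\
&\le\sum_{v\in\mc C_n}\big[H(Y_v\mid Y_{\pa(v)})-H(Y_v\mid X_v,Y_{\pa(v)})\big].
\end{align*}
The last sum is $\sum_vJ(P_v)\le|\mc C_n|\,U_n$.\qed

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

Let $i$ and $j$ be the first entries of $\mc S$ and $\mc T$, and choose $u,v\in\ms G$ with $\pa_{\mc S}(u)=\pa_{\mc T}(v)$. If $w_0$ is the first entry of this tuple, then $u=s_iw_0$ and $v=s_jw_0$. Multiplying every entry on the right by $w_0^{-1}w$ gives
\begin{equation}\label{eq:shared}
\pa_{\mc S}(s_iw)=\pa_{\mc T}(s_jw)\qquad\text{for all }w\in\ms G .
\end{equation}

A node $w\in\mc C_n\setminus\mc B_n$ has all $d$ of its children in $\mc V_n$, and none of them is initial. So $s_0w,\ldots,s_dw\in\mc C_n$. Thus $w\mapsto s_iw$ and $w\mapsto s_jw$ are injections of $\mc C_n\setminus\mc B_n$ into $\mc C_n$, each missing at most $|\mc B_n|$ nodes. Since probabilities lie in $[0,1]$,
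\[
\sum_{v\in\mc C_n}P_v^{\mc S}-|\mc B_n|
\ \le\sum_{w\in\mc C_n\setminus\mc B_n}P_{s_iw}^{\mc S}
\ =\sum_{w\in\mc C_n\setminus\mc B_n}P_{s_jw}^{\mc T}
\ \le\ \sum_{v\in\mc C_n}P_v^{\mc T},
\]
where the equality holds term by term, by~\eqref{eq:shared} and feasibility. Divide by $|\mc C_n|$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{(i) $\limsup_nU_n\le C^*$.}
Let $\{P_v\}$ attain $U_n$, and let $\overline P_n$ be its average. Draw a uniform node $N\in\mc C_n$, then $(X,\Yb)\sim P_N$, and then $Y\sim Q(\cdot\mid X,\Yb)$. The pair $(X,\Yb)$ has law $\overline P_n$, and conditioning reduces entropy, so
\[
U_n=H(Y\mid\Yb,N)-H(Y\mid X,\Yb)\le J(\overline P_n).
\]
Pass to a subsequence along which $U_n$ tends to its upper limit and $\overline P_n$ converges to some $P\in\Delta$. By Lemma~\ref{lem:key} and~\eqref{eq:boundary}, $P^{\mc S}\le P^{\mc T}$ for all $(\mc S,\mc T)\in\mc R$. Both sides sum to $1$, so they are equal. Hence $P$ lies in the compact feasible set of~\eqref{eq:single}, the maximum $C^*$ is attained, and $\limsup_nU_n\le J(P)\le C^*$.

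\emph{(ii) $U_n\ge C^*$ for every $n$.}
If $P^*$ attains $C^*$, the constant family $P_v=P^*$ is feasible for~\eqref{eq:Un} and has value $C^*$. With (i), this gives $U_n\to C^*$.

\emph{(iii) $\Cfb\le C^*$.}
A finite DAG has a sink, so $|\mc B_n|\ge1$, and~\eqref{eq:boundary} forces $|\mc C_n|\to\infty$. Divide~\eqref{eq:fano} by $|\mc C_n|$, let $n\to\infty$, and then let $\epsilon\to0$.\qed

\end{document}
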